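# A square-root law for optimal transport of active films at large surface energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscous dissipation defines a natural transport cost for a thin active film, but concentrating the fluid can make this cost arbitrarily small. We study the cost that remains when the Dirichlet (surface) energy may not exceed a budget $E$. We work in lubrication theory on a periodic planar substrate, with an unrestricted activity field. For any two smooth, strictly positive films $f,g$ of equal mass, we prove that the dissipation distance satisfies
$$\frac{\sqrt E}{\log E}\,d_E(f,g)\longrightarrow\kappa\int\sqrt{|f-g|}\qquad(E\to\infty),$$
with a universal constant $\kappa>0$. To leading order the cost depends on how much fluid is removed or deposited at each point, and not on how far it travels. Every asymptotically optimal protocol divides its dissipation equally among logarithmic scales of drop mass. The reason is that a no-slip film on a plane realizes branched transport at its critical exponent. For translation of a single drop on a line, we find the exact minimum cost and an explicit optimal drop.

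**Significance.** Reduced models suggest that an active drop should be gathered, moved and then spread. For positive planar films with free control of activity and a large energy budget, we prove that a hierarchical form of this strategy is optimal in the continuum lubrication model, and we determine its cost to leading order.

---

A film of active fluid can be reshaped by patterning its internal stress. Shankar, Raju and Mahadevan (1) asked how to do this with the least viscous dissipation. In a two-mode model of a drop they found a "gather-move-spread" optimum, and their simulations showed a trade-off between activity and surface tension. They also proposed the dissipation as a new transport metric and left its mathematical properties open.

This cost has the Benamou–Brenier form (2), with the mobility $h$ replaced by $h^3$. It is also the formal metric of the thin-film equation (3). Concave mobilities have a well-developed theory (4, 5). For superlinear mobilities, Gladbach, Jansen and Lienstromberg showed that the distance on an interval vanishes identically (6). The lower bounds in (1), adapted in (7), deteriorate as the maximum height grows. So the optimal cost has to be sought together with a limit on concentration, and surface energy is the physical one.

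Here we determine the leading-order cost for smooth positive films under a large energy budget. The mechanism can be seen heuristically. A drop of mass $m$, radius $r$ and speed $V$ dissipates at a rate $V^2r^4/m$ and stores an energy $m^2/r^4$. The geometric mean of the two is $\sqrt m\,V$, whatever the radius. Drops therefore pay the branched transport cost with exponent $1/2$ (8–11). In the plane this exponent is critical: gathering a uniform layer costs the same at every scale.

The logarithmic divergence of critical branched transport is known (10, 12), and branched transport has been derived from other diffuse energies (13, 14); see also (15). Our problem is time dependent, and its leading term draws on an unbounded number of scales. The main step is to turn an approximate motion of a drop into an exactly periodic one. We do so by viewing the flow as a controlled porous medium equation, borrowing the completion of the square and the $L^1$ contraction used in large deviation theory (16, 17).

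## Mathematical model for optimal film transport

### Lubrication dynamics of an active film

Let $h(x,t)$ be the height of a film on $\mathbb T=\mathbb R^2/\mathbb Z^2$. For an active stress that is isotropic in the plane, the planar form of the model in (1) is
$$\partial_th+\nabla\cdot q=0,\qquad q=\frac{h^3}{3\eta}\nabla\sigma,\qquad \sigma=\zeta h+\gamma\Delta h. \tag{1}$$
Here $\eta$ is the viscosity, $\gamma$ the surface tension and $\zeta(x,t)$ the activity. The dissipation in time $T$ is $\mathcal W=3\eta\int_0^TD\,dt$ and the surface energy is $\gamma\mathcal E/2$, where
$$D=\int\frac{|q|^2}{h^3}\,dx,\qquad \mathcal E=\int|\nabla h|^2\,dx .$$

A *protocol* is a smooth pair $(h,q)$ with $h>0$ that obeys the continuity equation. The height of any protocol is produced by a smooth activity: solve Eq. 1 as an elliptic equation for $\sigma$, and read off $\zeta$. The resulting flux dissipates least among all fluxes with the same divergence. Minimizing over activities is thus the same as minimizing over protocols.

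### Optimal transport on an energy budget

Throughout, $f\ne g$ are smooth, strictly positive functions on $\mathbb T$ of equal mass. For $E\ge\max(\mathcal E(f),\mathcal E(g))$, set
$$d_E(f,g)=\inf\Big\{\int\sqrt D\,dt:\ \text{protocols from $f$ to $g$ with }\max_t\mathcal E\le E\Big\}.$$
By reparametrizing time, the infimum of the dissipation in time $T$ is $\mathcal W_E=3\eta\,d_E^2/T$. Write $I=\int_{\mathbb T}\sqrt{|f-g|}\,dx$.

**Theorem 1 (square-root law).** *For such $f$ and $g$,*
$$\lim_{E\to\infty}\frac{\sqrt E}{\log E}\,d_E(f,g)=\kappa I,\qquad \kappa=\frac{c_*\lambda}{4}\in(0,\infty),$$
*where $c_*$ and $\lambda$ are the universal constants of Eqs. 5 and 6.*

For example, suppose a drop $\psi$ on a precursor film is moved to a disjoint position. The limit is $2\kappa\int\sqrt\psi$, for any displacement and any positive precursor thickness.

To describe the optimal protocols, define the *local drop mass*
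$$\mathfrak m(x,t)=\sup\Big\{m\ge0:\ \int_{B(x,r_E(m))}h(\cdot,t)\ge m\Big\},\qquad r_E(m)=(m^2/E)^{1/6}\log E .$$
If $m=E^{-\alpha}$ with $\alpha<1$, then $r_E(m)\ll\sqrt m$. So such a value of $\mathfrak m$ signals a highly concentrated drop nearby.

**Theorem 2 (equipartition over scales).** *Consider protocols from $f$ to $g$ with $\max_t\mathcal E\le E$ and dissipation $(1+o(1))\mathcal W_E$ as $E\to\infty$. For $0\le\alpha<\alpha'\le1$, the fraction of the dissipation that occurs where $E^{-\alpha'}\le\mathfrak m\le E^{-\alpha}$ tends to $\alpha'-\alpha$.*

The budget can also be replaced by a price on the peak surface energy.

**Corollary.** *As $\gamma T/\eta\to0$, the infimum over protocols from $f$ to $g$ in time $T$ satisfies*
$$\inf\Big(\mathcal W+\frac\gamma2\max_t\mathcal E\Big)\sim\kappa I\sqrt{\frac{3\eta\gamma}{2T}}\ \log\frac{\eta}{\gamma T}.$$

*Proof.* With $\varepsilon=\gamma T/6\eta$, the infimum is $(3\eta/T)\inf_E(d_E^2+\varepsilon E)$. For $E\ge\varepsilon^{-1/2}$, Theorem 1 and the arithmetic–geometric mean inequality give $d_E^2+\varepsilon E\ge(\kappa I-o(1))\sqrt\varepsilon\log(1/\varepsilon)$. The choice $E=\frac12\kappa I\varepsilon^{-1/2}\log(1/\varepsilon)$ attains this. Smaller budgets do worse, because $d_E$ is nonincreasing. ∎

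On a line, the geometry of (1), the displacement does matter. Consider a unit-mass drop $h(\cdot,t)\in H^1(\mathbb R)$ that is positive exactly on a bounded interval, is smooth inside it, and has no flux through its ends.

**Theorem 3 (optimal drop on a line).** *If such a drop ends as the translate by $X_T$ of its initial profile, and $\mathcal E\le E$ throughout, then*
$$\mathcal W\ge 3\eta\Big(\frac43\mathrm B^4\Big)^{1/3}\frac{X_T^2}{TE^{2/3}},\qquad \mathrm B=\frac{\Gamma(1/4)\Gamma(1/2)}{\Gamma(3/4)} .$$
*Equality holds for steady translation of the single arch solving $(h')^2=1/h-h$, with height and width rescaled to give mass $1$ and $\mathcal E=E$.*

The proof is in SI D.

## Protocols for optimal film transport

We work with the *action*
$$\mathcal A=\iint\Big(\frac{|q|^2}{h^3}+|\nabla h|^2\Big)\,dx\,dt,$$
and write $\mathcal A(\Omega)$ for its restriction to a space-time region $\Omega$. It has an exact scaling:
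$$\text{heights}\times a,\quad\text{lengths}\times\ell,\quad\text{times}\times\ell^2a^{-3/2}\quad\Longrightarrow\quad D,\mathcal E\times a^2,\quad\mathcal A\times\sqrt a\,\ell^2. \tag{2}$$
On a square or disc $P$ of diameter $\ell$ containing mass $m$, the Gagliardo–Nirenberg inequality reads
$$\int_Ph^3\le Cm\int_P|\nabla h|^2+Cm^3\ell^{-4}. \tag{3}$$
It also holds on any fixed Lipschitz domain. With $\iint|q|\le\mathcal A^{1/2}(\iint h^3)^{1/2}$, it bounds the flux by the action.

Our constructions use *motions*. These are compactly supported weak solutions of the continuity equation with finite action and $q\in L^2$, where $h\ge0$ is continuous and $t\mapsto h$ is continuous in $H^1$. We use four elementary facts about them.

- Both $D$ and $\sqrt{\mathcal E}$ are subadditive when motions are added.
- A sum of motions on a smooth positive background, with smooth end states, can be mollified into a protocol with the same end states. This changes $\int\sqrt D\,dt$ arbitrarily little and does not increase $\max\mathcal E$.
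- Two states that differ by a mean-zero function $w$ on a square or disc of diameter $\ell$ are joined by linear interpolation in unit time. The Neumann problem provides a flux of $L^2$ norm at most $C\ell\|w\|_{L^2}$, and $\mathcal E$ is convex along the path.
- Let $\psi\in H^1$ be continuous and compactly supported, with $\int_{\psi>0}1/\psi<\infty$. An example is $\phi=(1-|x|^2)_+^{2/3}$. Translating, rotating or dilating a copy $a\psi(\cdot/r)$ at material speeds at most $V$ gives
$$D\le C_\psi V^2r^2/a,\qquad\mathcal E=C_\psi a^2. \tag{4}$$

### Moving a single drop

Write $B_r=B(0,r)$. Let $m>0$ and let $x\ne y$ lie in $\bar B_1$. A *passage* is a sequence of smooth positive solutions of the continuity equation on $\bar B_3\times[0,T_k]$ such that
$$T_k\to0,\qquad h_k(0)\rightharpoonup m\delta_x,\qquad h_k(T_k)\rightharpoonup m\delta_y,\qquad \sup_t\int_{B_3\setminus B_2}h_k\to0 .$$
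No boundary condition is imposed. Define
$$c_*=\inf_{\text{passages}}\ \liminf_k\frac{\mathcal A(h_k,q_k)}{\sqrt m\,|x-y|}. \tag{5}$$

Translating $r^{-2}\phi(\cdot/r)$ at speed $r^{-4}$ on a vanishing background shows that $c_*<\infty$. Conversely, suppose a passage has bounded action. By Eq. 3, the integrals of $h^3$ and $|q|$ over $(B_3\setminus B_2)\times[0,T_k]$ tend to zero, so the mass in $B_3$ stays close to $m$. Then $m|x-y|\le\iint|q|+o(1)\le C\sqrt m\,\mathcal A+o(1)$. Hence $c_*>0$.

A passage may leak fluid, change shape and run at any speed. Nevertheless, an exactly periodic gait does almost as well.

**Proposition 1.** *For each $\epsilon>0$ there is a motion that takes a unit-mass profile $\psi$ to a translate of $\psi$ by a unit vector, with*
$$\int D\,dt=\int\mathcal E\,dt\le\tfrac12(c_*+\epsilon),\qquad\int_{\psi>0}\frac1\psi<\infty .$$

The proof is in SI A.

### Gathering drops along a network

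A *network* $\Sigma$ is a finite family of oriented segments $e=[x_e,y_e]$ with masses $\theta_e>0$. Put
$$\partial\Sigma=\sum_e\theta_e(\delta_{y_e}-\delta_{x_e}),\qquad\mathbb M(\Sigma)=\sum_e\sqrt{\theta_e}\,|e| .$$
Place a unit mass at the center of each unit cell of $[0,N]^2$. Let $G(N)$ be the infimum of $\mathbb M$ over networks that carry all these masses to the center of the square. Define
$$\lambda=\inf_{N\ge2}\frac{G(N)}{N^2\log N}. \tag{6}$$
For an open square $Q$, let $\|\nu\|_Q$ be the supremum of $\int\varphi\,d\nu$ over 1-Lipschitz functions $\varphi$ vanishing outside $Q$.

**Lemma 1.** *The infimum $G(N)$ may be taken over trees directed toward the center, and $\lambda>0$. For every network $\Sigma$, square $Q$ of side $\ell$, constant density $a\ne0$ and integer $N\ge2$,*
$$\sum_e\sqrt{\theta_e}\,|e\cap Q|+\frac{N}{\ell\sqrt{|a|}}\,\|a-\partial\Sigma\|_Q\ \ge\ \sqrt{|a|}\,\ell^2(\lambda\log N-6).$$

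The proof is in SI B.

### A cascade that attains the law

**Proposition 2.** $\limsup_{E\to\infty}\sqrt E\,d_E(f,g)/\log E\le\kappa I$.

*Proof.* Fix $\epsilon>0$. Write $f=b+f_1$ and $g=b+g_1$, with $b,f_1,g_1$ smooth and positive and $\int(\sqrt{f_1}+\sqrt{g_1})\le I+\epsilon$. The background $b$ stays at rest. We gather $f_1$ into one standard drop. Doing the same for $g_1$ and reversing time completes the transport. Constants $C$ may depend on every choice below, but not on $E$ or the stage.

*Ingredients.* Take the gait of Proposition 1, with action $\bar c\le c_*+\epsilon$ and period $T_0$, and repeat it periodically. By Eq. 2 it can be scaled to any mass $m$ and mean speed $V$. Its step is then $\varrho=(m^{3/2}/T_0V)^{1/4}$, and its time averages are
$$\langle D\rangle=\langle\mathcal E\rangle=\tfrac12\bar c\sqrt m\,V .$$
Choose $N$ and a tree with $\mathbb M\le(\lambda+\epsilon)N^2\log N$. The energy of the gait is continuous and periodic. So we can fix a power $n$ of $N^2$ such that, for all $t$,
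$$\sum_{i=1}^n\mathcal E(t+iT_0/n)+\max\mathcal E\le(1+\epsilon)\,n\langle\mathcal E\rangle. \tag{7}$$

*Stages.* There is one stage for each cell size $\ell=N^{-k}$, from $\ell_0\approx K_1E^{-1/2}$ up to $1$. At the start of a stage, each subcell of side $\ell/N$ has its share of $f_1$ in a *resting drop* at its center. This is a multiple of $\psi(\cdot/s)$, with $s=K\ell^{1/2}E^{-1/4}$. Resting drops at the same point merge by addition.

If the drops have diameter less than $\ell$, their total energy is at most $C_0E/K^4$, with $C_0$ independent of $K$. Choose $K$ so that this is at most $\epsilon^2E$, and so that $s$ exceeds all the steps $\varrho$ used below. Then choose $K_1$ so that every drop is much smaller than a subcell and than every edge of the rescaled tree.

We reach the first configuration from $f$ by linear interpolation in each subcell. The heights are bounded and $b>0$, so this has length $O(E^{-1/2})$.

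*One edge.* Treat the edges of the tree in order from the leaves, in all cells simultaneously. For the edge $e$, one drop in each cell $Q$ must travel a distance $|e|\ell/N$. Its mass $m_Q$ satisfies
$$\sum_Q\sqrt{m_Q}=\frac{\sqrt{\theta_e}}{N\ell}\Big(\int\sqrt{f_1}+O(\ell)\Big).$$

Group the cells into square blocks of $n$. When $\ell$ is below a fixed threshold, the masses in a block exceed their minimum $m$ by a factor at most $1+\epsilon$. In that block use the gait of mass $m$ and speed $V$, multiplied in each cell by $m_Q/m$. Fix the common speed by
$$\tfrac12\bar c\,V\sum_{\text{blocks}}n\sqrt m=E .$$
Then $V\asymp E\ell$ and $\varrho\asymp\ell^{1/2}E^{-1/4}$. In each block, proceed in three parts.

1. One at a time, rotate and shrink the $n$ drops, and advance the $i$th by a fraction $i/n$ of a period.
2. Run all $n$ drops together for a whole number of periods, until they are within two steps of their destinations.
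3. One at a time, let each complete its period, translate it rigidly to its destination, and return it to the resting shape.

The drops in transit have disjoint supports. By Eq. 7 their total energy never exceeds $(1+\epsilon)^3E$. By Eq. 4, parts 1 and 3 can be done in time $C\varrho/V$ and contribute at most $CE\varrho/V$ to $\int D\,dt$. By Cauchy–Schwarz, the length spent on this edge is at most
$$\sqrt E\Big(\frac{|e|\ell}{NV}+\frac{C\varrho}V\Big)\le\frac{\bar c}{2\sqrt E}\,\frac{\sqrt{\theta_e}\,|e|}{N^2}\int\sqrt{f_1}+\frac C{\sqrt E}\Big(\ell+(\ell^2E)^{-1/4}\Big).$$

Enlarging the resting drops between stages costs no more than the last term. In the finitely many stages above the threshold, treat each cell as its own block, and lower $V$ by a constant factor to respect the budget. Those stages cost $O(E^{-1/2})$.

*Total.* There are $\log E/(2\log N)+O(1)$ stages, and the error terms sum to $O(E^{-1/2})$. Gathering $f_1$ therefore has length at most
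$$\frac{\bar c(\lambda+\epsilon)}4\,\frac{\log E}{\sqrt E}\int\sqrt{f_1}+O(E^{-1/2}).$$
For large $E$ the energy stays below $(1+10\epsilon)E$ if $\epsilon$ is small. Mollify, rescale $E$, and let $\epsilon\to0$. ∎

### A lower bound for every protocol

**Proposition 3.** *If protocols from $f$ to $g$ have durations $T\to0$ and actions $O(\log(1/T))$, then*
$$\mathcal A\ge\big(\tfrac12c_*\lambda I-o(1)\big)\log(1/T).$$

*Proof.* Apply Eq. 2 with $a=1$ and $\ell=L=T^{-1/2}$. The torus $\mathbb T_L$ now has side $L$, the duration is $1$, and $\mathcal A\le CL^2\log L$. We keep the names $f,g$ for the rescaled data. We must show that $\mathcal A\ge(c_*\lambda I-o(1))L^2\log L$.

*Step 1: the flux carried by small drops.* Let $M(x,t,r)$ be the mass in $B(x,r)$ at time $t$. Let $R(x,t)$ be the largest $r\ge1$ with $M(x,t,r)\ge r^3$, or $1$ if there is none. Checking each dyadic range of radii gives the following criterion:
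$$A\ge1,\quad s^3\ge8A,\quad M(x,t,2^is)\le8^iA\ \ \forall i\ge0\quad\Longrightarrow\quad R(x,t)^3\le A. \tag{8}$$

At a fixed time, subdivide $\mathbb T_L$ dyadically. Stop at a square $P$ of side $s$ when its mass is at least $8s^3$ or when $s\le1$. On a stopped square, $R\ge s>1/2$ and the mass is at most $64s^3$. Eq. 3 gives
$$\int_Ph^3R^{-3}\le C\int_P(|\nabla h|^2+h).$$
Summing and using Cauchy–Schwarz, we get $\iint|q|R^{-3/2}\le C(\mathcal A+L^2)$. Hence
$$F(\mu)=\iint_{\{R^3\le\mu\}}|q|,\qquad\Phi_i=\frac{F(8^i)}{8^{i/2}L^2}\qquad\text{satisfy}\qquad\sum_{i\ge0}\Phi_i\le C\log L. \tag{9}$$

*Step 2: windows of masses.* Fix a small $\epsilon>0$ and a large integer $p$. Put $\Lambda=8^p$ and $N=\lfloor\sqrt\Lambda/p\rfloor$. Below, $L$ is large depending on $\epsilon$ and $p$, and constants $C$ do not depend on $p$.

Let $\mathcal J=\{j:L^\epsilon\le8^j\le L^{2-\epsilon}\}$. The window $j\in\mathcal J$ concerns masses between $\mu=8^j$ and $\Lambda\mu$. For this window, tile $\mathbb T_L$ by squares $Q$ of side $\ell\in[N\sqrt\mu,2N\sqrt\mu]$.

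Set $s_i=2^{i+2}\ell$ and $A_i=8^i\Lambda\mu/2$. Call a point $z$ *quiet* if $M(z,t,s_i)<A_i$ for all $i\ge0$ and all $t$. Let $U_j$ be the union of the squares that contain a quiet point, and let $Y_j$ be its $\ell$-neighborhood. Then
$$M(x,t,2^i\ell)<A_i\qquad(x\in Y_j,\ i\ge0,\ 0\le t\le1). \tag{10}$$
By Eq. 8, $R^3\le\Lambda\mu$ on $Y_j$.

We claim that few points fail to be quiet. Initially $M(z,0,2s_i)\le A_i/2$, because $\ell^2\le4\Lambda\mu/p^2$. Suppose $z$ is not quiet, and the inequality first fails at time $t$ with index $i$. Testing the continuity equation with a cutoff of slope $1/s_i$ gives
$$\int_0^t\int_{B(z,2s_i)}|q|\ge s_iA_i/2 .$$
On this cylinder $M(x,t',2^ks_i)\le8^k\cdot64A_i$ for all $k$, so Eq. 8 gives $R^3\le64A_i$. Integrating over $z$, the points that fail with index $i$ have area at most
$$Cs_iF(64A_i)/A_i\le Cp^{-1}2^{-i/2}L^2\Phi_{i+j+p+2}.$$
By Eq. 9,
$$\sum_{j\in\mathcal J}|\mathbb T_L\setminus U_j|\le Cp^{-1}L^2\log L. \tag{11}$$

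*Step 3: from the flow to a network.* The following lemma is proved in SI C.

**Lemma 2.** *There is $K=K(p)$ such that the following holds for large $L$ and every $j\in\mathcal J$. Let*
$$\Omega_j=\{(x,t):\ x\in Y_j,\ M(x,t,K\mu^{1/3})\ge\mu/2\}.$$
*There is a network $\Sigma$ such that, for all 1-Lipschitz $\varphi$ vanishing outside $U_j$,*
$$c_*\mathbb M(\Sigma)\le\mathcal A(\Omega_j)+L^2\Phi_{j+p},\qquad\int\varphi\,d(g-f-\partial\Sigma)\le\sqrt\mu\,L^2(\Phi_j+\Phi_{j+p}).$$

Since $K(\Lambda\mu)^{1/3}\le\ell$ for large $L$, Eq. 10 with $i=j'-j-p$ shows that $\Omega_j\cap\Omega_{j'}=\emptyset$ when $j'\ge j+p$. So each point lies in at most $p$ of these sets.

*Step 4: summation.* Let $a_Q$ be the value of $g-f$ at the center of $Q$. Apply Lemma 1 in each square $Q\subset U_j$ with $|a_Q|\ge\epsilon$. The test functions for different squares add up to a single 1-Lipschitz function. Replacing $g-f$ by $a_Q$ costs at most $C\ell^2L$ in total, which is $o(\sqrt\mu L^2)$ uniformly in $j$. Lemma 2 therefore gives
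$$\mathcal A(\Omega_j)\ge c_*(\lambda\log N-6)\Big[(I-2\sqrt\epsilon)L^2-C|\mathbb T_L\setminus U_j|\Big]-C_\epsilon L^2\big(\Phi_j+\Phi_{j+p}+o(1)\big).$$
Sum over any subset $\mathcal J'\subset\mathcal J$, using Eqs. 9 and 11 and $\log N\le Cp$. This yields
$$\mathcal A\Big(\bigcup_{j\in\mathcal J'}\Omega_j\Big)\ge c_*\frac{\lambda\log N-6}{p}\,(I-2\sqrt\epsilon)\,|\mathcal J'|\,L^2-\frac{C_\epsilon}p\,L^2\log L. \tag{12}$$
Now $|\mathcal J|\sim(2-2\epsilon)\log L/\log8$, and $p^{-1}\log N\to\frac12\log8$. Take $\mathcal J'=\mathcal J$ and let $L\to\infty$, then $p\to\infty$, then $\epsilon\to0$. ∎

**Proof of Theorem 1.** Take a protocol of duration $1$ with $\mathcal E\le E$ and $\int D\,dt=d^2$, where $d\le(1+o(1))d_E$. Run it instead in time $T=d/\sqrt E$. Its action is then at most $2d\sqrt E$. By Proposition 2, this is $O(\log E)$, and $\log(1/T)\ge(1-o(1))\log E$. Proposition 3 gives
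$$2d\sqrt E\ge(\tfrac12c_*\lambda I-o(1))\log E,$$
which matches Proposition 2. ∎

**Proof of Theorem 2.** Normalize the duration to $1$ and put $d^2=\int D\,dt$. Let $\Omega$ be the region in the theorem. Write $wd^2$ and $w'E$ for the integrals over $\Omega$ of $|q|^2/h^3$ and $|\nabla h|^2$. Along a subsequence, $w$ and $w'$ converge.

Fix $\vartheta>0$ and run the protocol in time $T=\vartheta d/\sqrt E\asymp\log E/E$. After the rescaling in Proposition 3, the radius $r_E$ assigned to a mass $\mu'$ is of order $(\log E)^{5/6}\mu'^{1/3}$. The definition of $\Omega_j$ and Eq. 10 then give
$$\mu/2\le L^2\mathfrak m\le\Lambda\mu\qquad\text{on }\Omega_j .$$

Apply Eq. 12 to the windows inside $\Omega$. Theorem 1 gives $2d\sqrt E\sim c_*\lambda I\log L$, so in the limit $w/\vartheta+\vartheta w'\ge2(\alpha'-\alpha)$. As $\vartheta$ is arbitrary, $\sqrt{ww'}\ge\alpha'-\alpha$. The windows outside $\Omega$ likewise give $\sqrt{(1-w)(1-w')}\ge1-(\alpha'-\alpha)$.

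By Cauchy–Schwarz the two left sides sum to at most $1$, with equality only if $w=w'$. Hence $w=\alpha'-\alpha$. ∎

## Discussion

For positive planar films with a large energy budget, the dissipation metric proposed in (1) has a simple limit. It is the metric $\int\sqrt{|f-g|}$, which has no memory of distance. The gather-move-spread strategy survives in the continuum, but gathering is a hierarchy of mergers, and carrying the final drop costs only a lower-order amount. On a line, Theorem 3 shows that no unsteady gait translates a drop more cheaply than the best steady one at the same budget.

These results have limits. The lubrication approximation is made before $E\to\infty$, and the activity is an arbitrary smooth field. Any such restriction as the two-parameter ramp used in (1) can only raise the cost, so the lower bounds still apply, but the constructions need not. Theorems 1 and 2 require strictly positive films and give no rate of convergence. We characterize $c_*$ and $\lambda$ variationally but do not compute them. Whether a steadily translating drop attains $c_*$ in the plane remains open.

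## Supporting information

### A. Proof of Proposition 1

For a smooth positive solution of the continuity equation, put $u=qh^{-3/2}+\nabla h$. Direct calculation gives
$$\partial_th=\tfrac25\Delta h^{5/2}-\nabla\cdot(h^{3/2}u), \tag{13}$$
$$\frac{|q|^2}{h^3}+|\nabla h|^2=|u|^2+8\,\partial_t\sqrt h+4\,\nabla\cdot\frac q{\sqrt h}. \tag{14}$$
Up to boundary terms, the action is thus the quadratic cost of a control $u$ in a porous medium equation.

On a torus, Eq. 13 with smooth $u$ and smooth positive data has a global smooth positive solution. Indeed, solutions of $\dot h=-\|\nabla\cdot u\|_\infty h^{3/2}$ are positive subsolutions. The function $Ae^t+\Delta^{-1}\nabla\cdot u$ is a supersolution on any bounded time interval if $A$ is large. Standard quasilinear theory (18) then applies.

We also use the theorem of Otto and Westdickenberg (19). On a flat torus, the quadratic Wasserstein distance between two nonnegative solutions of $\partial_tv=\frac25\Delta v^{5/2}$ with equal mass is nonincreasing in time.

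Take a passage whose actions converge to $A\le(c_*+\epsilon/2)\sqrt m\,|x-y|$. We drop the index $k$, and limits refer to $k\to\infty$. Recall that $\iint h^3\to0$ over the annulus $B_3\setminus B_2$.

*Step 1: closing the system.* Choose cutoffs $\chi_1,\chi_2\in C_c^\infty(B_3)$, with $\chi_1=1$ on $B_2$ and $\chi_2=1$ near the support of $\chi_1$. Since $h(0)$ concentrates at a point, $\int\sqrt{h(0)}\to0$. On the annulus, $\iint|q|/\sqrt h\le\mathcal A^{1/2}(\iint h^2)^{1/2}\to0$. Testing Eq. 14 with $\chi_2^2$ therefore gives
$$\iint|\chi_2u|^2\le A+o(1).$$

On the torus $\mathbb T'$ with fundamental domain $[-10,10)^2$, let $v$ solve Eq. 13 with control $\chi_2u$ and initial value $\chi_2h(0)+1/k$. Let $J=v^{3/2}(\chi_2u-\nabla v)$ be its flux. Where $\chi_2=1$, the functions $h$ and $v$ solve the same equation. Kato's inequality gives
$$\partial_t(h-v)_+\le\tfrac25\Delta(h^{5/2}-v^{5/2})_+-\nabla\cdot\big((h^{3/2}-v^{3/2})_+u\big).$$
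Testing with $\chi_1$, we obtain
$$\sup_t\int\chi_1(h-v)_+\le C\iint_{B_3\setminus B_2}\big(h^{5/2}+h^{3/2}|\chi_2u|\big)\to0 .$$

Both $v$ and $\chi_1h$ have mass $m+o(1)$, so $\sup_t\|v-\chi_1h\|_{L^1}\to0$. In particular $v(T_k)\rightharpoonup m\delta_y$, and the mass of $v$ outside $B_2$ tends to zero uniformly in time. By Eq. 14, the action of $(v,J)$ is at most $A+o(1)$.

*Step 2: relaxing the end states.* Fix a small $\tau>0$. Continue $v$ after time $T_k$ with zero control. For $0<t\le2\tau$, define $v(-t)$ as the uncontrolled evolution of $v(0)$ for time $t$, with the flux reversed.

Compare these two extensions with the Barenblatt solutions of the same mass issuing from $y$ and from $x$. Those have support radius $Ct^{1/5}<1/2$. By (19), both Wasserstein distances tend to zero, uniformly for $t\le2\tau$. So the mass outside $B_2$ still tends to zero uniformly. By Eq. 14, the extensions add at most $C\tau^{1/5}+o(1)$ to the action.

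Choose $\tau_k\in[\tau,2\tau]$ so that $v^-=v(-\tau_k)$ and $v^+=v(T_k+\tau_k)$ both have $\mathcal E\le C/\tau$. From now on, time runs over $[-\tau_k,T_k+\tau_k]$. The two Barenblatt solutions are translates of each other, so $v^+$ minus the translate of $v^-$ by $y-x$ tends weakly to zero.

*Step 3: restoring compact support.* By Eq. 3, $\iint v^3\to0$ outside $B_2$. Outside $B_3$, the function $v$ solves the uncontrolled equation in each time direction, starting from $v(0)=1/k$. For $\nu>1$ and a cutoff $\xi$ vanishing on $B_3$, testing with $\xi^2v^{\nu-1}$ gives
$$\sup_t\int\xi^2v^\nu+\iint\xi^2v^{\nu-1/2}|\nabla v|^2\le C\iint|\nabla\xi|^2v^{\nu+3/2}+Ck^{-\nu}. \tag{15}$$
On the exterior of a disc in $\mathbb T'$, the embedding $W^{1,1}\subset L^2$ applied to $v^{\nu+3/4}$ gives
$$\int v^{2\nu+3/2}\le C\int v^\nu\cdot\int\big(v^{\nu-1/2}|\nabla v|^2+v^{\nu+3/2}\big).$$
Use these two estimates with $\nu=3/2$ and then $\nu=3$, enlarging the excluded disc slightly each time. They give $\iint v^{9/2}\to0$ and then $\iint v^{15/2}\to0$. Eq. 15 with $\nu=7/2$ now shows that $J\to0$ in $L^2$ outside $B_4$.

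Choose $\chi\in C_c^\infty(B_6)$ equal to $1$ on $B_5$, and a smooth bump $\omega\geq 0$ of unit mass in $B_1$. On $\mathbb R^2$, set
$$\hat h=\chi v+\omega\int_{\mathbb T'}(1-\chi)v .$$
Then
$$\partial_t\hat h+\nabla\cdot(\chi J)=J\cdot\nabla\chi-\omega\int J\cdot\nabla\chi .$$
The right side has mean zero and tends to zero in $L^2$. A flux supported in $\bar B_6$ and tending to zero in $L^2$ removes it. Also $\|\nabla\hat h\|_{L^2}\le\|\nabla v\|_{L^2}+o(1)$ in space-time.

Let $\hat h^\pm$ be the end states. The difference between $\hat h^+$ and the translate of $\hat h^-$ has mean zero, is supported in $B_8$, is bounded in $H^1$, and tends weakly to zero. Hence it tends to zero in $L^2$. Join the two states by linear interpolation over a time that tends to zero slowly enough.

On any fixed background that is bounded below on $B_8$, these corrections add only $o(1)$ to the action.

*Step 4: carrying the background.* Tile $[-10,10]^2$ by $4^n$ squares of side $\beta=20\cdot2^{-n}$, with centers $z$. Set
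$$\Pi=\beta\sum_z\phi\big((\cdot-z)/\beta\big).$$
Then $\Pi\ge\beta/2$ on $[-10,10]^2$. Its mass is $O(\beta)$, its energy is $O(1)$, and $\int_{\Pi>0}1/\Pi<\infty$.

We translate $\Pi$ by $y-x$ through mergers. At stage $i=0,\dots,n-1$ there are $4^{n-i}$ copies of $\phi$, with height $2^i\beta$, radius $2^{i/2}\beta$ and spacing $2^i\beta$. In time $\sqrt\beta$, move each group of four to its center. In a further time $\sqrt\beta$, dilate the merged drop by $\sqrt2$. After the last stage, translate the single remaining drop by $y-x$ in time $\sqrt\beta$, and then reverse the stages.

The speeds at stage $i$ are at most $C2^i\sqrt\beta$. By Eq. 4 each drop has $D+\mathcal E\le C4^i\beta^2$, and the overlap is bounded. So $D+\mathcal E\le C$ throughout, and the whole motion lasts $(4n+1)\sqrt\beta$.

Now start from $\psi=\hat h^-+\Pi$. First perform the motion of Steps 1–3 on the stationary background $\Pi$. Then translate $\Pi$ while the rest of the fluid waits. The result is exactly the translate of $\psi$ by $y-x$. The mass is $m+O(\beta)+o(1)$, and the action is at most
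$$A+C\tau^{1/5}+C\tau^{-1}n\sqrt\beta+o(1).$$
Moreover $\int_{\psi>0}1/\psi\le\int_{\Pi>0}1/\Pi<\infty$.

Choose $\tau$ small, then $n$ large, then $k$ large. Use Eq. 2 to normalize the mass and the step. Finally, a linear change of time equalizes $\int D\,dt$ and $\int\mathcal E\,dt$ without increasing their sum. ∎

### B. Proof of Lemma 1

We use the standard removal of cycles (10). If the cost per unit length is a nonnegative concave function of the mass, the total cost is concave in a circulation added around a cycle, until some edge empties. So cycles can be removed without raising the cost. With unit sources and one sink, what remains is a tree directed toward the sink, with integer masses.

Next we prove $\lambda>0$ (compare ref. 12). Let $1\le\theta\le cN^2$, with $c$ small. The edges of mass at least $\theta$, together with the sink, form a connected set, of length $l_\theta$ say. At most $C(\sqrt\theta\,l_\theta+\theta)$ sources lie within distance $\sqrt\theta$ of it. So either $\sqrt\theta\,l_\theta\ge c'N^2$, or half the sources travel at least $\sqrt\theta$ along lighter edges. In both cases,
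$$\sqrt\theta\sum_{\theta_e\ge\theta}|e|+\frac1{\sqrt\theta}\sum_{\theta_e<\theta}\theta_e|e|\ge c'N^2 .$$
Integrating against $d\theta/\theta$ gives $4\mathbb M\ge c'N^2\log(cN^2)$. Since also $G(N)>0$ for each $N\ge2$, we get $\lambda>0$.

For the inequality, rescale and reverse orientations so that $\ell=N$ and $a=-1$. Clip $\Sigma$ to $Q$. Replacing the uniform density by the $N^2$ unit sources changes the norm by at most $N^2$. By Kantorovich duality, with $\partial Q$ acting as a reservoir, the remaining atomic discrepancy is removed by finitely many segments whose total $\sum\theta_e|e|$ equals its norm.

The combined network drains the sources to $\partial Q$. Measure its cost with the concave function $\min(\theta,\sqrt\theta)$. This cost is at most the left side of the inequality plus $N^2$.

Identify $\partial Q$ to a single vertex and remove cycles. The masses become integers, so the cost equals $\mathbb M$. Collecting the outflow along $\partial Q$ and carrying it to the center costs at most $5N^2$. The left side is therefore at least $G(N)-6N^2\ge N^2(\lambda\log N-6)$. ∎

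### C. Proof of Lemma 2

In this proof, "flux" through a space-time region means $\iint|q|$ over that region. The flux through $Y_j\times[0,1]$ is at most
$$F_*=F(\Lambda\mu)=\sqrt{\Lambda\mu}\,L^2\Phi_{j+p}.$$
Let $\delta>0$ be small, depending only on $\Lambda$.

*Choosing a scale.* Given $r_1$, put $r_2=r_1/\delta$ and $r_3=r_1/\delta^2$. Call $(x,t)$, with $x\in Y_j$, *blurred* if
$$M(x,t,2r_3)-M(x,t,r_1)>\delta\mu ,$$
and *sharp* otherwise. Try the radii $r_1=(\Lambda\mu)^{1/3}(2/\delta^2)^n$ for $0\le n<\lceil\Lambda\delta^{-3}\rceil$. For all of them $2r_3\le K\mu^{1/3}\le\ell$, with $K=K(\Lambda,\delta)$.

By Eq. 10 and telescoping, each point is blurred for at most $\Lambda/\delta$ of these choices. Fix a choice for which the blurred points carry flux at most $\delta^2F_*$.

Tile the torus by closed squares $P$ of side between $r_3/2$ and $r_3$, and keep those meeting $U_j$. The *core* of $P$ consists of its points at distance at least $10r_2$ from $\partial P$. By averaging over translations of the tiling, we may assume that the flux outside the cores is at most $C\delta F_*$. Note that $P\subset B(x,2r_3)$ for each $x\in P$.

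*Stopping times.* In each tile define successive intervals $[t_0,t_1]$ as follows. Start at the first available time $t_0$ at which the core contains a sharp point $x$ with $m_0=M(x,t_0,r_1)\ge\mu$. Stop when the flux through $P\times[t_0,t_1]$ reaches $\mu r_2$, or at time $1$ if it never does. Call an interval *good* if it reaches this flux and its blurred flux is at most $\delta\mu r_2$.

The flux that is not in good intervals is of three kinds.

1. *Outside all intervals.* Such a point is blurred, lies outside the core, or has $M(x,t,r_1)<\mu$. In the last case $R^3\le\mu$, because $R\le(\Lambda\mu)^{1/3}\le r_1$. The total is at most $F(\mu)+C\delta F_*$.
2. *Completed intervals that are not good.* These carry at most $\delta^{-1}\delta^2F_*$.
3. *Incomplete intervals.* A tile has at most one, carrying at most $\mu r_2$. Such a tile holds mass at least $\mu$ at some time, whereas its $r_3$-neighborhood initially holds at most $Cr_3^2\le\mu/2$. So that neighborhood carries flux at least $\mu r_3/2$. The neighborhoods lie in $Y_j$ and have bounded overlap, so the total is at most $C\delta F_*$.

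*A good interval contains a passage.* At time $t_0$, the set $P\setminus B(x,r_1)$ holds mass at most $\delta\mu$. Testing with a cutoff of slope $1/(2r_2)$ shows that $B(x,r_1+2r_2)$ holds at least $\mu/2$ throughout the interval. This has two consequences. First, $P\times[t_0,t_1]\subset\Omega_j$. Second, every sharp point of this cylinder lies in $B(x,3r_2)$, since its own $r_1$-disc must meet $B(x,r_1+2r_2)$.

The flux in $P\setminus B(x,3r_2)$ is therefore at most $\delta\mu r_2$. Testing with cutoffs of slope $O(1/r_2)$, we find that throughout the interval:

- the annulus $B(x,9r_2)\setminus B(x,6r_2)$ holds mass $O(\delta\mu)$;
- the disc $B(x,9r_2)$ holds mass $m_0+O(\delta\mu)$.

Let $t_2\le t_1$ be the last time at which $P$ contains a sharp point, and call that point $y$. The flux in $P$ between $t_2$ and $t_1$ is blurred, so it is at most $\delta\mu r_2$. At time $t_2$, the set $P\setminus B(y,r_1)$ holds at most $\delta\mu$. Assign to the interval the segment $[x,y]$ with mass $m_0$, and let $\Sigma$ consist of all these segments.

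Rescale $B(x,9r_2)\times[t_0,t_2]$ by Eq. 2, with length unit $3r_2$ and mass unit $\mu$. The duration becomes at most $\mu^{3/2}r_2^{-5}\le\mu^{-1/6}$, and the unit of action is $3\sqrt\mu\,r_2$. Any sequence of good intervals with $\delta\to0$ and $L\to\infty$ has a subsequence that either is a passage with mass in $[1,\Lambda]$, or has rescaled displacement tending to zero. By Eq. 5, for small $\delta$ and large $L$, every good interval thus satisfies
$$c_*\sqrt{m_0}\,|x-y|\le\mathcal A(P\times[t_0,t_1])+\Lambda^{-1/2}\sqrt\mu\,r_2 .$$
There are at most $F_*/(\mu r_2)$ good intervals, and their cylinders have disjoint interiors. Summing gives the first claim of the lemma.

*The boundary of the network.* We have $\int\varphi\,(g-f)=\iint q\cdot\nabla\varphi$. On a good interval, subtract a constant so that $\varphi(x)=0$. Let $\chi$ be a cutoff that equals $1$ on $B(x,6r_2)$ and vanishes outside $B(x,9r_2)$. Then
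$$\begin{aligned}\int_{t_0}^{t_1}\!\!\int_Pq\cdot\nabla\varphi&=\int\chi\varphi\,\big(h(t_2)-h(t_0)\big)+O(\delta\mu r_2)\\&=m_0\big(\varphi(y)-\varphi(x)\big)+O(\Lambda\delta\mu r_2).\end{aligned}$$
Sum over good intervals and add the three kinds of remaining flux. The total error is at most $F(\mu)+C\Lambda\delta F_*$. Choosing $\delta$ with $C\Lambda\delta\le\Lambda^{-1/2}$ gives the second claim. ∎

### D. Proof of Theorem 3

For the arch $(h')^2=1/h-h$, the integrals of $1/h$, $h$ and $(h')^2$ are $\mathrm B$, $\mathrm B/3$ and $2\mathrm B/3$. Let $h_*$ be its rescaling to mass $1$ and energy $E$, and put $D_*=\int dx/h_*$ over its support. For some constants $a,a'>0$,
$$(h_*')^2=a/h_*-a'h_*,\qquad E=\tfrac23aD_*,\qquad D_*^3E^2=\tfrac43\mathrm B^4 .$$

Label the fluid by its cumulative mass $s\in(0,1)$. Let $X(s,t)$ be its position and $H(s,t)$ the height there, and let $H_*(s)$ be the height for $h_*$. With $\Psi=H^{3/2}\in H_0^1(0,1)$,
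$$D=\int_0^1\frac{X_t^2}{H^2}\,ds,\qquad\mathcal E=\frac49\int_0^1\Psi_s^2\,ds,\qquad D_*=\int_0^1H_*^{-2}\,ds .$$

The profile equation gives $-\frac49\Psi_*''=\frac23aH_*^{-5}\Psi_*$, where $\Psi_*=H_*^{3/2}$. For compactly supported $\Psi$,
$$\int\Big(\Psi_s^2+\frac{\Psi_*''}{\Psi_*}\Psi^2\Big)ds=\int\Psi_*^2\Big(\partial_s\frac\Psi{\Psi_*}\Big)^2ds\ge0 .$$
By density and Fatou's lemma, every admissible drop satisfies $\mathcal E\ge\frac23a\int H^3H_*^{-5}ds$. The budget then gives $\int H^3H_*^{-5}ds\le D_*$.

Hölder's inequality with exponents $2,3,6$ yields
$$\int_0^1\frac{|X_t|}{H_*^2}\,ds\le D^{1/2}\Big(\int_0^1H^3H_*^{-5}ds\Big)^{1/3}D_*^{1/6}\le\sqrt{DD_*}.$$
Every label moves by $X_T$, so integrating in time gives $\int\sqrt D\,dt\ge\sqrt{D_*}\,|X_T|$. Hence $\mathcal W\ge3\eta D_*X_T^2/T$, with equality for steady translation of $h_*$. ∎
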